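\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\LL}{\mathbb L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
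\newcommand{\cZ}{\mathcal Z}
\newcommand{\bW}{\mathbf W}
\newcommand{\bp}{\mathbf p}
\newcommand{\bX}{\overline X}
\newcommand{\e}{\varepsilon}
\newcommand{\Lmf}{\Lambda_{\rm mf}}
\newcommand{\pair}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\title{A Maximum Principle for Discounted Infinite-Horizon Control of McKean--Vlasov SPDEs with Finitely Many Unstable Mean-Field Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Stannat obtained a Pontryagin-type maximum principle on a finite horizon for McKean--Vlasov SPDEs with bounded smooth coefficients, controlled noise and a nonconvex control set. We extend it to discounted problems on the half-line under two assumptions. First, the discount rate $\rho>0$ exceeds both the growth bound of the semigroup and the mean-square growth rate $\Lambda$ of the equation linearized along the optimal pair with the law frozen. Second, the full linearization satisfies a finite codimension condition, which lets finitely many mean-field modes grow faster than the discount. The multiplier of the cost may then vanish. If $2\rho$ exceeds the mean-square growth rate of the full linearization, the second assumption holds and the multiplier is one. The second assumption also holds for interactions of any strength through finitely many moments, provided the linearization is asymptotically periodic. Examples show that the principle can fail for $\rho=\Lambda$, and that it can fail without finite codimension. The finite-horizon theorem is a special case.
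\end{abstract}

\noindent{\bf Mathematics Subject Classification.} 93E20, 60H15, 49K45, 49N80

\medskip

\noindent{\bf Key Words:} Stochastic maximum principle, Infinite horizon, McKean--Vlasov equation, Transposition solution, Finite codimension

\section{Introduction}

This paper deals with the controlled McKean--Vlasov evolution equation
\begin{equation}\label{state}
\begin{cases}
dX(t)=AX(t)dt+a(t,X(t),\cL(X(t)),u(t))dt+b(t,X(t),\cL(X(t)),u(t))dW(t),\quad t>0,\\
X(0)=\xi\in L^2_{\cF_0}(\Omega;H),
\end{cases}
\end{equation}
and the cost
\begin{equation}\label{cost}
\cJ(u)=\E\Big[\int_0^\infty f(t,X(t),\cL(X(t)),u(t))dt+h(X(T),\cL(X(T)))\Big].
\end{equation}
The operator $A$ generates a $C_0$-semigroup $S$ on a real separable Hilbert space $H$, and $\cL(X(t))$ is the law of $X(t)$. The filtration $\mathbb F=(\cF_t)_{t\ge0}$ is only required to satisfy the usual conditions, and $W$ is a cylindrical $\mathbb F$-Wiener process on a separable Hilbert space $\tilde H\ne\{0\}$. The running cost is of size $e^{-\rho t}$ for some $\rho>0$, and $T\in(0,\infty)$ is fixed. We write $\cU$ for the set of progressively measurable processes with values in a separable metric space $U$.

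\smallskip
\noindent{\bf Problem $(\mathbf S_\infty)$.} Find $\bar u\in\cU$ with $\cJ(\bar u)=\inf_{u\in\cU}\cJ(u)$.
\smallskip

Such a control and its state $\bX$ form an {\it optimal pair}. For $h=0$ this is the usual discounted problem. If $a,b,f$ vanish after time $T$, it is the finite-horizon problem.

Long horizons matter for mean-field systems because a population of stable individuals can be collectively unstable, as happens at a phase transition or at the onset of synchronization. A controller may want to hold the population at exactly such an unstable regime. Necessary conditions should therefore not require the interaction to be small.

On a finite horizon, the maximum principle for nonconvex $U$ and controlled noise is due to Peng \cite{Peng}. It was carried over to evolution equations in \cite{DM,FHT,LZ14} and to McKean--Vlasov SDEs in \cite{BLM}. Spille and Stannat gave another approach to the latter case \cite{SS1} and treated common noise \cite{SS2}. Our starting point is the theorem of Chen and Stannat \cite[Theorem 2.1]{CS} for McKean--Vlasov SPDEs.

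On the half-line, Halkin \cite{Hal} proved the deterministic finite-dimensional principle and showed that the multiplier of the cost can vanish. A normal form holds when the discount dominates the growth of the variations \cite{AC,AV}. The closest stochastic result that we know is that of Orrieri and Veverka \cite{OV}. They prove Peng's principle for finite-dimensional equations without interaction, when the discount is large in terms of global monotonicity constants. They allow polynomial growth, so our theorem does not contain theirs. Convex control sets are considered in \cite{OTV} for ergodic costs, and infinite-horizon forward-backward systems of mean-field control are solved in \cite{BZ}. We know of no Peng-type principle on the half-line for McKean--Vlasov SPDEs, and of none, even in finite dimension, in which the mean field may grow faster than the discount.

Three difficulties have to be overcome. The first is that the usual spike expansion uses moments of order four or higher, whose growth rates can be far larger than that of the second moment. Moreover, solutions of the nonlinear equation can separate faster than solutions of its linearization. We stop the perturbed state when it leaves a tube around $\bX$ and estimate the escaped paths separately (Proposition \ref{p:tube}). Only the second moment of the linearization enters, and the resulting inequality $\rho>\Lambda$ cannot be relaxed (Example \ref{ex:sharp}).

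The second difficulty is that the source term of the second-order adjoint equation contains the unbounded process $q$. A conditional bound on $(p,q)$ makes this term integrable against second moments alone (Lemma \ref{l:cond}).

The third and main difficulty is the instability of the mean field. A typical variation then has no first-order effect that can be computed by linearization, and the correct adjoint process need not be a limit of finite-horizon ones (Example \ref{ex:mf}). We let small fractions of the population follow other controls, and choose these fractions by Brouwer's theorem so that the unstable modes are not excited. This is needed only up to a time of order $\log(1/\e)$, after which the discount takes over.

Several ideas here are borrowed. Passing from a mean-field problem to a problem with frozen law is familiar from potential mean field games \cite{LL,BC}. Finite codimension is the classical hypothesis for end-point constraints in infinite dimension \cite{LY}. The choice of the fractions is a topological shooting argument in the spirit of \cite{Waz}. We define the first adjoint process by transposition, as in \cite{LZ14,CS}, and the second by a conditional bilinear form, as in \cite{DM,FHT}.

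In summary, Theorem \ref{t:main} contains \cite[Theorem 2.1]{CS} and extends it to the half-line under Assumptions {\bf (B)} and {\bf (C)} below. These involve only the semigroup and the linearization along the optimal pair. As in \cite{CS}, the coefficients are bounded. Undiscounted and ergodic costs are not treated.

Section 2 gives the assumptions and results. Section 3 contains the estimates for the variations, and Section 4 treats the adjoint equations. The main theorem is proved in Section 5, and Section 6 gives examples.

\section{Mathematical setting and main result}

Let $\cL_2^0$ be the space of Hilbert--Schmidt operators from $\tilde H$ to $H$. For a process $g=(g^1,g^2)$ in $H\times\cL_2^0$ we abbreviate
\[
g\,d\bW=g^1dt+g^2dW,\qquad\text{and we put}\quad c=(a,b).
\]
For a Hilbert space $K$ and $\gamma\in\R$, let $\LL_\gamma(K)$ be the space of progressive $K$-valued processes with
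\[
\|g\|_\gamma^2=\E\int_0^\infty e^{-2\gamma t}|g(t)|^2dt<\infty .
\]
Put $\LL_\gamma=\LL_\gamma(H\times\cL_2^0)$. Its dual is $\LL_{-\gamma}$ under the pairing $\pair{g'}{g}=\E\int_0^\infty\langle g',g\rangle dt$. Forward equations are understood in the mild sense, and $C$ denotes a constant that may change between occurrences.

\subsection{Derivatives with Respect to the Law}

Let $\cP_2(H)$ be the set of laws with finite second moment, equipped here with the $1$-Wasserstein distance $\cW_1$. As in \cite[Section 2.1]{CS}, a map $\varphi:\cP_2(H)\to K$ has Lions derivative $\varphi_\mu(\mu)(y)\in\cL(H;K)$ if its lift to $L^2$ is Fr\'echet differentiable at every $X$, with differential $Y\mapsto\E[\varphi_\mu(\cL(X))(X)Y]$. We write $\varphi_{y\mu}=\partial_y\varphi_\mu$. The next lemma is well known in finite dimension \cite[Section 5.4]{CD}.

\begin{lemma}\label{l:flat}
Let $\varphi_\mu$ be bounded and Lipschitz on $\cP_2(H)\times H$, and put $\varphi^\sharp(\mu)(y)=\int_0^1\varphi_\mu(\mu)(ry)y\,dr$. Then $\partial_y\varphi^\sharp=\varphi_\mu$ and, with $\mu^r=\mu+r(\nu-\mu)$,
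\begin{equation}\label{flat}
\varphi(\nu)-\varphi(\mu)=\int_0^1\int_H\varphi^\sharp(\mu^r)(y)\,(\nu-\mu)(dy)\,dr .
\end{equation}
In particular, $\varphi$ is Lipschitz for $\cW_1$.
\end{lemma}

\begin{proof}
Let $\eta\in\cP_2(H)$ and let $X,Y$ be square integrable. Moving a mass $\e$ along the segment from $X$ to $Y$ gives
\[
\varphi((1-\e)\eta+\e\cL(Y))-\varphi((1-\e)\eta+\e\cL(X))
=\e\,\E\int_0^1\varphi_\mu(\eta)(X+s(Y-X))(Y-X)ds+O(\e^2),
\]
uniformly over $\eta$ with bounded first moment. Take $X,Y$ constant and sum over the sides of a triangle. The left sides cancel, so the integral of $\varphi_\mu(\eta)$ around every triangle vanishes. Hence $\partial_y\varphi^\sharp=\varphi_\mu$, and the main term on the right is $\e\,\E[\varphi^\sharp(\eta)(Y)-\varphi^\sharp(\eta)(X)]$. For $X\sim\mu$, $Y\sim\nu$ and $\eta=\mu^{r/(1-\e)}$, the left side is $\varphi(\mu^{r+\e})-\varphi(\mu^r)$. Summing over $r=0,\e,\dots,1-\e$ with $\e=1/n\to0$ proves \eqref{flat}.
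\end{proof}

\subsection{Mathematical Setting}

\noindent{\bf (A)} There is $\rho>0$ such that each $\varphi\in\{c,\,e^{\rho t}f,\,h\}$ is Borel and has the following properties, with constants independent of the remaining variables.
\begin{itemize}
\item[(i)] $\varphi$ is bounded, and $\varphi_x,\varphi_{xx},\varphi_\mu,\varphi_{y\mu}$ exist and are bounded.
\item[(ii)] $\varphi_{xx}$ is Lipschitz in $x$, $\varphi_{y\mu}$ is Lipschitz in $y$, and $\varphi_\mu$ is Lipschitz in $(x,\mu,y)$.
\end{itemize}

On $[0,T]$ this follows from Assumption (A) of \cite{CS}, read with constants uniform in $(t,u)$. Indeed, the boundedness of $\varphi_{\mu\mu}$ required there makes $\varphi_\mu$ Lipschitz for $\cW_1$. The derivatives, applied to fixed vectors, are Borel because they are limits of difference quotients. Under {\bf (A)}, equation \eqref{state} has a unique solution for each $u\in\cU$, by the usual contraction argument.

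Fix an optimal pair $(\bX,\bar u)$ and let $\bar\mu_t=\cL(\bX(t))$. We write $\varphi(t)$, $\varphi_x(t)$, $\varphi_\mu(t)(y)$, $\varphi^\sharp(t)(y)$ and so on for evaluation at $(t,\bX(t),\bar\mu_t,\bar u(t))$. For $\varphi=h$ it is always understood that $t=T$. A tilde marks an independent copy, and $\tE$ integrates over that copy. Put
\[
(\cM_\varphi z)(t)=\tE\big[\varphi_\mu(t)(\widetilde{\bX}(t))\tilde z(t)\big].
\]
There are two linearizations of \eqref{state}, the first with the law frozen and the second with the law free:
\begin{align}
dz&=Az\,dt+(c_x(t)z+g)\,d\bW,\label{lin}\\
dy&=Ay\,dt+(c_x(t)y+\cM_cy+g)\,d\bW.\label{linmf}
\end{align}
Let $z^{t,\eta}$ solve \eqref{lin} with $g=0$ and $z(t)=\eta$. Let $\Lambda$ be the infimum of all $\varkappa$ for which there is $C$ with
\[
\E|z^{t,\eta}(s)|^2\le Ce^{\varkappa(s-t)}\E|\eta|^2\qquad\text{for all }0\le t\le s,\ \eta\in L^2_{\cF_t}(\Omega;H).
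\]
Define $\Lmf$ in the same way from \eqref{linmf}. Both are less than $+\infty$, since the coefficients are bounded. Let $\omega_0$ be the growth bound of $S$.

\medskip
\noindent{\bf (B)} $\rho>\gamma_0:=\max\{\Lambda,\omega_0,0\}$.
\medskip

Let $\cR_\gamma$ be the space of those $g\in\LL_\gamma$ for which the solution of \eqref{linmf} with $y(0)=0$ belongs to $\LL_\gamma(H)$.

\medskip
\noindent{\bf (C)} For some $\gamma\in(\gamma_0,\rho)$, the space $\cR_\gamma$ has finite codimension $d$ in $\LL_\gamma$.
\medskip

Assumption {\bf (C)} is what we mean by finitely many unstable modes. It puts no bound on their growth rates.

\subsection{Main Result}

For a multiplier $\lambda\ge0$ and a process $\bp=(p,q)$, define
\[
\HH(t,x,\mu,u)=\langle p(t),a(t,x,\mu,u)\rangle+\langle q(t),b(t,x,\mu,u)\rangle_{\cL_2^0}-\lambda f(t,x,\mu,u)
\]
and
\begin{align*}
F(t)&=\HH_x(t)+\tE\big[\widetilde\HH_\mu(t)(\bX(t))\big],&
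h_1&=\lambda h_x(T)+\lambda\tE\big[\tilde h_\mu(T)(\bX(T))\big],\\
G(t)&=\HH_{xx}(t)+\tE\big[\widetilde\HH_{y\mu}(t)(\bX(t))\big],&
h_2&=\lambda h_{xx}(T)+\lambda\tE\big[\tilde h_{y\mu}(T)(\bX(T))\big].
\end{align*}
The two adjoint equations are those of \cite{CS}, with the terminal values turned into jumps at $T$:
\begin{align}
dp&=-(A^*p+F)dt+h_1\delta_T(dt)+q\,dW,\label{ad1}\\
dP&=-\big\{(A+a_x)^*P+P(A+a_x)+b_x^*Pb_x+b_x^*Q+Qb_x+G\big\}dt+h_2\delta_T(dt)+Q\,dW.\label{ad2}
\end{align}
Decay at infinity takes the place of a terminal condition. The precise meaning is as follows.

\begin{definition}
A {\it transposition solution} of \eqref{ad1} is a process $\bp\in\LL_{-\gamma}$ such that
\begin{equation}\label{transp}
\pair{\bp}{g}=\E\int_0^\infty\langle F,v\rangle dt-\E\langle h_1,v(T)\rangle
\end{equation}
whenever $g\in\LL_\gamma$, $dv=Av\,dt+g\,d\bW$ and $v(0)=0$. The {\it second-order adjoint process} is the family of $\cF_t$-measurable random symmetric operators $P(t)$ with
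\begin{equation}\label{defP}
\langle P(t)\eta,\eta\rangle=\E\Big[\int_t^\infty\langle Gz^{t,\eta},z^{t,\eta}\rangle ds-1_{\{t<T\}}\langle h_2z^{t,\eta}(T),z^{t,\eta}(T)\rangle\,\Big|\,\cF_t\Big]
\end{equation}
for all $\eta\in L^2_{\cF_t}(\Omega;H)$.
\end{definition}

The integral in \eqref{transp} converges because $\omega_0<\gamma<\rho$. The convergence of \eqref{defP} is part of the theorem. For $u\in U$ write $\delta\varphi(t)=\varphi(t,\bX(t),\bar\mu_t,u)-\varphi(t)$.

\begin{theorem}[Maximum principle]\label{t:main}
Assume {\bf (A)}, and let $(\bX,\bar u)$ be an optimal pair of Problem $(\mathbf S_\infty)$ that satisfies {\bf (B)} and {\bf (C)}. Then there are $\lambda\in\{0,1\}$ and a transposition solution $(p,q)\in\LL_{-\gamma}$ of \eqref{ad1}, with $(\lambda,p,q)\ne0$, such that the following holds. Formula \eqref{defP} defines operators with $\|P(t)\|\le Ce^{-\gamma t}$ a.s., and for every $u\in U$ and a.e.\ $t\ge0$,
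\begin{equation}\label{MP}
\delta\HH(t)+\tfrac12\big\langle P(t)\delta b(t),\delta b(t)\big\rangle_{\cL_2^0}\le0\qquad\PP\text{-a.s.}
\end{equation}
If $d=0$, then $\lambda=1$ and $(p,q)$ is the only transposition solution.
\end{theorem}

We give two criteria for {\bf (C)}. Say that the interaction is {\it through finitely many moments} if $c=\hat c(t,x,\int\psi\,d\mu,u)$, where $\psi:H\to\R^k$ has a bounded continuous derivative and $\hat c$ has a bounded derivative in its third argument. Let $B(t)$ be the latter derivative along the optimal pair, and put
\[
\Upsilon(t)=\big(c_x(t),B(t),D\psi(\bX(t))\big).
\]
Say that the linearization is {\it asymptotically periodic} if there are $T_0>0$ and a bounded progressive process $\Upsilon^\infty$ such that $\E\|\Upsilon(t)-\Upsilon^\infty(t)\|\to0$ as $t\to\infty$, and $(\Upsilon^\infty(T_0+\cdot),W(T_0+\cdot)-W(T_0))$ has the same law as $(\Upsilon^\infty,W)$. This is so, for instance, if $\hat c$ does not depend on $t$ and the optimal pair is stationary jointly with the increments of $W$.

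\begin{proposition}\label{p:crit}
Assume {\bf (A)} and {\bf (B)}.
\begin{itemize}
\item[(i)] If $\rho>\Lmf/2$, then {\bf (C)} holds with $d=0$.
\item[(ii)] If the interaction is through finitely many moments and the linearization is asymptotically periodic, then {\bf (C)} holds for all but countably many $\gamma\in(\gamma_0,\rho)$.
\end{itemize}
\end{proposition}

\begin{corollary}[{\cite[Theorem 2.1]{CS}}]
Under {\bf (A)} on $[0,T]$, every optimal pair of the problem with finite horizon $T$ satisfies \eqref{MP} with $\lambda=1$.
\end{corollary}

\begin{proof}
Extend $a,b,f$ by zero. Then {\bf (A)} holds for every $\rho$, so {\bf (B)} and Proposition \ref{p:crit}(i) apply with $\rho$ large. Since $F$ and $G$ vanish after $T$, so do $\bp$ and $P$. On $[0,T]$, \eqref{transp} is the identity defining transposition solutions in \cite{LZ14}, for test processes started at $0$. The expectation of \eqref{defP} is the identity defining relaxed transposition solutions, for test equations without inhomogeneous terms. These identities determine $\bp$ and $P$, which are therefore the adjoint processes of \cite{CS}.
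\end{proof}

\section{Variational Equations}

In Sections 3 to 5 we assume {\bf (A)} and {\bf (B)}, and fix $\gamma_0<\kappa<\gamma<\rho$. We use two standard estimates for $dv=Av\,dt+g\,d\bW$, in which $L$ and $\alpha$ are constants. If $|g|\le L|v|+\alpha$ on $[t,t']$ with $t'\le t+1$, then $v$ has continuous paths there and
\begin{equation}\label{unit}
\E\big[\sup\nolimits_{[t,t']}|v|^r\,\big|\,\cF_t\big]\le C_{r,L}\big(|v(t)|^r+\alpha^r\big),\qquad r\ge1 .
\end{equation}
For $r>2$ this follows from the factorization method \cite[Chapter 7]{DZ} and Gronwall's inequality, and for smaller $r$ from Jensen's inequality. If $|g|\le\alpha$ on $[t,s]$ and $\varkappa>\gamma_0$, the It\^o isometry gives
\begin{equation}\label{crude}
\E\big[|v(s)|\,\big|\,\cF_t\big]\le C_\varkappa e^{\varkappa(s-t)}\big(|v(t)|+\alpha\big).
\end{equation}

\begin{lemma}\label{l:lin}
For $\varkappa>\Lambda$, every solution of \eqref{lin} satisfies
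\[
\E|z(s)|^2\le C_\varkappa\Big(e^{\varkappa(s-t)}\E|z(t)|^2+\int_t^se^{\varkappa(s-r)}\E|g(r)|^2dr\Big),\qquad t\le s.
\]
The same holds for \eqref{linmf} when $\varkappa>\Lmf$.
\end{lemma}

\begin{proof}
By linearity we may take $z(t)=0$. Choose $\varkappa'\in(\Lambda,\varkappa)$ and let $g_j=g1_{[t+j,t+j+1)\cap[t,s]}$. Use Gronwall's inequality on the support of $g_j$ and the definition of $\Lambda$ afterwards. The solution with forcing $g_j$ then has $L^2(\Omega)$-norm at most $Ce^{\varkappa'(s-t-j)/2}\|g_j\|_0$ at time $s$. Sum over $j$ and apply the Cauchy--Schwarz inequality. The proof for \eqref{linmf} is the same.
\end{proof}

Write $\cZ g$ for the solution of \eqref{lin} with $z(0)=0$. Since $\kappa<2\gamma$, the lemma gives
\begin{equation}\label{Z}
\|\cZ g\|_\gamma\le C\|g\|_\gamma,\qquad \big(\E|\cZ g(t)|^2\big)^{1/2}\le Ce^{\gamma t}\|g\|_\gamma .
\end{equation}

The next result transfers these linear bounds to the nonlinear equation
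\begin{equation}\label{nonlin}
dv=Av\,dr+\big(c(r,\bX+v,\bar\mu_r,\bar u)-c(r)+w\big)d\bW,\qquad v(t)=\eta\in L^2_{\cF_t}(\Omega;H).
\end{equation}

\begin{proposition}\label{p:tube}
Let $v$ solve \eqref{nonlin} on $[t,s]$. The following bounds hold with $C$ independent of $t,s,\eta,w,\sigma$.
\begin{itemize}
\item[(i)] If $w=0$, then $\E\big[|v(s)|^2\wedge|v(s)|\big]\le Ce^{\kappa(s-t)}\E|\eta|^2$.
\item[(ii)] If $t=0$, $\eta=0$ and $|w(r)|\le\sigma e^{-\gamma(s-r)}$ on $[0,s]$ for a constant $\sigma\in(0,1]$, then
\[
\E|\cZ w(s)|^2\le C\sigma^2,\qquad \E|v(s)-\cZ w(s)|\le C\sigma^{4/3}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Put $N(r)=e^{\kappa(r-t)}\E|\eta|^2$ in case (i) and $N(r)=\sigma^2e^{-2\gamma(s-r)}$ in case (ii). Fix $\varkappa\in(\gamma_0,\kappa)$. For $\delta\in(0,1]$, let $\tau$ be the first time in $[t,s]$ at which $|v|\ge\delta$, with $\tau=\infty$ if there is none. Set
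\[
n(r)=\big(c(r,\bX+v,\bar\mu_r,\bar u)-c(r)-c_x(r)v\big)1_{\{r<\tau\}},
\]
and let $z$ solve \eqref{lin} with $z(t)=\eta$ and $g=n+w$. The difference $v-z$ solves \eqref{lin} with a forcing that vanishes before $\tau$. By locality of the stochastic integral and Gronwall's inequality, $z(r)=v(r)$ a.s.\ on $\{r\le\tau\}$. Hence $|n|\le C\delta|z|$. Lemma \ref{l:lin} and Gronwall's inequality now give a $\delta_0\in(0,1]$ such that
\begin{equation}\label{tube1}
\E|z(r)|^2\le CN(r),\qquad t\le r\le s,\quad\delta\le\delta_0.
\end{equation}

We next estimate the escaped paths. Let $t_j=(t+j)\wedge s$ and $\Gamma_j=\{t_j\le\tau<t_{j+1}\}\in\cF_{t_{j+1}}$. On $\Gamma_j$ the supremum of $|v|$ over $[t_j,t_{j+1}]$ is at least $\delta$. Using \eqref{crude}, then \eqref{unit} and \eqref{tube1}, we get
\begin{align*}
\E\big[(1+|v(s)|)1_{\Gamma_j}\big]&\le Ce^{\varkappa(s-t_j)}\E\big[(1+|v(t_{j+1})|)1_{\Gamma_j}\big]\\
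&\le C\delta^{-2}e^{\varkappa(s-t_j)}\E\big[1_{\{\tau\ge t_j\}}\sup\nolimits_{[t_j,t_{j+1}]}|v|^2\big]
\le C\delta^{-2}e^{\varkappa(s-t_j)}N(t_j).
\end{align*}
The exponential rate of $N$ exceeds $\varkappa$, so summation over the $j$ with $t_j<s$ yields
\begin{equation}\label{tube2}
\E\big[(1+|v(s)|)1_{\{\tau<s\}}\big]\le C\delta^{-2}N(s).
\end{equation}
Assertion (i) follows from \eqref{tube1} and \eqref{tube2} with $\delta=\delta_0$.

In case (ii), Lemma \ref{l:lin} gives $\E|\cZ w(s)|^2\le C\sigma^2$ and $\E|\cZ n(s)|^2\le C\delta^2\sigma^2$. On $\{\tau\ge s\}$ we have $v(s)-\cZ w(s)=\cZ n(s)$. On $\{\tau<s\}$ we use \eqref{tube2} and the Cauchy--Schwarz inequality. Thus
\[
\E|v(s)-\cZ w(s)|\le C(\delta\sigma+\delta^{-2}\sigma^2+\delta^{-1}\sigma^2).
\]
Take $\delta=\delta_0\sigma^{1/3}$.
\end{proof}

We now split the population into groups. For $u^0,\dots,u^n\in\cU$ and probability weights $\pi_0,\dots,\pi_n$, consider
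\begin{equation}\label{mix}
dX^j=AX^jdt+c(t,X^j,\mu_t,u^j)\,d\bW,\qquad X^j(0)=\xi,\qquad \mu_t=\sum_{j=0}^n\pi_j\cL(X^j(t)).
\end{equation}
This Lipschitz system has a unique solution. By Gronwall's inequality it depends continuously on $\pi$ in $C([0,t];L^2(\Omega;H))$ for each $t$.

\begin{lemma}\label{l:mix}
The quantity
\[
\cJ^\pi=\sum_j\pi_j\E\Big[\int_0^\infty f(t,X^j,\mu_t,u^j)dt+h(X^j(T),\mu_T)\Big]
\]
satisfies $\cJ^\pi\ge\cJ(\bar u)$.
\end{lemma}

\begin{proof}
For $\delta>0$, use one real coordinate of $W(\delta)$ to partition $\Omega$ into events $\Gamma_j^\delta\in\cF_\delta$ of probability $\pi_j$, independent of $\cF_0$. For every integrable $Z$, right continuity of $\mathbb F$ gives
\begin{equation}\label{mixing}
\E[1_{\Gamma^\delta_j}Z]=\E\big[1_{\Gamma^\delta_j}\E[Z|\cF_\delta]\big]\longrightarrow\pi_j\E Z\qquad(\delta\downarrow0).
\end{equation}
Let $u_\delta\in\cU$ equal $u^0$ before time $\delta$ and $u^j$ on $[\delta,\infty)\times\Gamma_j^\delta$, and let $X_\delta$ be its state. On $[\delta,\infty)$ the process $\hat X_\delta=\sum_j1_{\Gamma_j^\delta}X^j$ solves the same equation as $X_\delta$, with $\mu_t$ in place of $\cL(X_\delta(t))$. At time $\delta$ both are within $C\sqrt\delta$ of $S(\delta)\xi$ in $L^2$.

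By \eqref{mixing}, $\cL(\hat X_\delta(t))\to\mu_t$ weakly and with first moments, hence in $\cW_1$. These distances are bounded locally in $t$. Gronwall's inequality gives $\E|X_\delta(t)-\hat X_\delta(t)|^2\to0$ for every $t>0$. By \eqref{mixing} and dominated convergence, $\cJ(u_\delta)\to\cJ^\pi$.
\end{proof}

For $u\in\cU$, let $Y^u$ solve \eqref{state} with the law frozen at $\bar\mu_t$, and put
\[
\cG_\varphi^u(t)=\tE\big[\varphi^\sharp(t)(\widetilde Y^u(t))-\varphi^\sharp(t)(\widetilde{\bX}(t))\big].
\]
By \eqref{crude}, $|\cG_\varphi^u(t)|\le Ce^{\kappa t}$ for each $\varphi$ in {\bf (A)}. In particular $\|\cG^u_c\|_\gamma\le C$.

From now on we take $u^0=\bar u$, $\pi_0=1-\e$ and $\pi_j=\e\theta_j$ in \eqref{mix}, where $\theta=(\theta_1,\dots,\theta_n)$ is a probability vector. Define
\begin{gather*}
\Delta(t)=\cW_1(\mu_t,\bar\mu_t),\qquad \sigma(t)=\e e^{\gamma t},\qquad \cK=\cM_c\cZ,\qquad g_\theta=\sum_{j\ge1}\theta_j\cG_c^{u^j},\\
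w(t)=c(t,X^0,\mu_t,\bar u)-c(t,X^0,\bar\mu_t,\bar u),\qquad R=(I-\cK)w-\e g_\theta .
\end{gather*}
Then $v=X^0-\bX$ solves \eqref{nonlin} with $v(0)=0$, and $|w|\le L\Delta$ for a constant $L\ge1$.

\begin{proposition}\label{p:exp}
There is $\beta\in(0,1/3]$ with the following property. Let $M\ge1$, and suppose that $\Delta\le M\sigma$ on $[0,t]$ and $LM\sigma(t)\le1$. Then, at time $t$,
\begin{equation}\label{exp1}
\Delta\le\E|\cZ w|+C\sigma+C_M\sigma^{1+\beta},\qquad(\E|R|^2)^{1/2}\le C_M\sigma^{1+\beta}.
\end{equation}
Moreover, for $\varphi\in\{e^{\rho t}f,h\}$,
\begin{equation}\label{exp2}
\begin{aligned}
\Big|\sum_{j\ge0}\pi_j\E\varphi(t,X^j,\mu_t,u^j)&-\E\varphi(t)-\E\big[\varphi_x(t)\cZ w+\cM_\varphi\cZ w\big]\\
&-\e\sum_{j\ge1}\theta_j\E\big[\varphi(t,Y^{u^j},\bar\mu_t,u^j)-\varphi(t)+\cG_\varphi^{u^j}\big]\Big|\le C_M\sigma^{1+\beta}.
\end{aligned}
\end{equation}
The constants do not depend on $t,\e,\theta$, and $C$ does not depend on $M$.
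\end{proposition}

\begin{proof}
Proposition \ref{p:tube}(ii) gives
\begin{equation}\label{exp3}
\E|\cZ w|^2\le C_M\sigma^2,\qquad\E|v-\cZ w|\le C_M\sigma^{4/3},\qquad\E(|v|\wedge1)^2\le\E|v|\le C_M\sigma .
\end{equation}
By convexity of $\cW_1$ and \eqref{crude}, $\Delta\le\E|v|+C\e e^{\kappa t}$. This proves the first bound in \eqref{exp1}.

For $j\ge1$, \eqref{crude} gives $\E|X^j-Y^{u^j}|\le Ce^{\kappa t}$. Iteration of \eqref{unit} gives $\E|X^j-Y^{u^j}|\le C_M\e e^{L't}$, with $L'$ independent of $M$. Choose $\beta\in(0,1/3]$ with $\beta L'+(1-\beta)\kappa\le\gamma$. Interpolating and using $\e\le\sigma$, we obtain
\begin{equation}\label{exp4}
\e\,\E|X^j-Y^{u^j}|\le C_M\sigma^{1+\beta}.
\end{equation}

Let $\varphi$ be any function in {\bf (A)}. If $\mu'$ lies on the segment from $\bar\mu_t$ to $\mu_t$, the function $\varphi^\sharp(t,X^0,\mu',\bar u)-\varphi^\sharp(t)$ has Lipschitz constant at most $C(|v|\wedge1+\Delta)$ in $y$. By \eqref{flat},
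\[
\varphi(t,X^0,\mu_t,\bar u)-\varphi(t,X^0,\bar\mu_t,\bar u)=\int_H\varphi^\sharp(t)\,d(\mu_t-\bar\mu_t)+O\big((|v|\wedge1+\Delta)\Delta\big).
\]
In the integral, replace $X^0$ by $\bX+\cZ w$ and $X^j$ by $Y^{u^j}$. Then expand $\varphi^\sharp(t)$ to first order in $\cZ w$. By \eqref{exp3} and \eqref{exp4},
\begin{equation}\label{exp5}
\Big|\varphi(t,X^0,\mu_t,\bar u)-\varphi(t,X^0,\bar\mu_t,\bar u)-\cM_\varphi\cZ w-\e\sum_{j\ge1}\theta_j\cG^{u^j}_\varphi\Big|
\le C_M\big(\sigma^{1+\beta}+\sigma(|v|\wedge1)\big).
\end{equation}
The right side has $L^2(\Omega)$-norm at most $C_M\sigma^{1+\beta}$. For $\varphi=c$ this is the bound on $R$.

Finally, \eqref{exp3} and \eqref{exp4} show that each of
\begin{gather*}
\varphi(t,X^0,\bar\mu_t,\bar u)-\varphi(t)-\varphi_x(t)\cZ w,\qquad
\e\big(\varphi(t,X^0,\mu_t,\bar u)-\varphi(t)\big),\\
\e\big(\varphi(t,X^j,\mu_t,u^j)-\varphi(t,Y^{u^j},\bar\mu_t,u^j)\big)
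\end{gather*}
has $L^1(\Omega)$-norm at most $C_M\sigma^{1+\beta}$. Together with \eqref{exp5}, this gives \eqref{exp2}.
\end{proof}

\section{The Adjoint Equations in the Transposition Framework}

\subsection{The First-Order Adjoint Equation}

A process $y$ solves \eqref{linmf} with $y(0)=0$ if and only if $y=\cZ w$ with $w=g+\cM_cy$, that is, with $(I-\cK)w=g$. Since \eqref{linmf} is uniquely solvable, the restriction of $w$ to any interval $[0,t]$ is determined by that of $(I-\cK)w$. By \eqref{Z}, $I-\cK$ is a bounded injective operator on $\LL_\gamma$ with range $\cR_\gamma$. Again by \eqref{Z}, the functional
\[
\ell(w)=\E\int_0^\infty\big(f_x(t)\cZ w+\cM_f\cZ w\big)dt+\E\big[h_x(T)\cZ w(T)+(\cM_h\cZ w)(T)\big]
\]
is bounded on $\LL_\gamma$.

\begin{proposition}\label{p:ad1}
A process $\bp\in\LL_{-\gamma}$ is a transposition solution of \eqref{ad1} if and only if
\begin{equation}\label{dual}
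\pair{\bp}{(I-\cK)w}=-\lambda\ell(w)\qquad\text{for all }w\in\LL_\gamma .
\end{equation}
Under {\bf (C)}, $\cR_\gamma$ is closed and $(I-\cK)^{-1}:\cR_\gamma\to\LL_\gamma$ is bounded. For each $\lambda$, the transposition solutions then form an affine space of dimension $d$.
\end{proposition}

\begin{proof}
Put $v=\cZ w$ and $g=c_xv+w$, so that $dv=Av\,dt+g\,d\bW$. The map $w\mapsto g$ is a bijection of $\LL_\gamma$, by \eqref{Z} and $\gamma>\omega_0$. We have $(I-\cK)w=g-c_xv-\cM_cv$. After exchanging the two independent copies in the terms containing $\cM$, identity \eqref{dual} becomes \eqref{transp}.

The range of a bounded operator is closed if it has finite codimension, and the open mapping theorem gives the bounded inverse. Identity \eqref{dual} therefore prescribes $\bp$ as a bounded functional on the closed subspace $\cR_\gamma$, which has codimension $d$.
\end{proof}

Fix a transposition solution and put
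\[
\phi(t)=\E|\bp(t)|+e^{-\rho t},\qquad\Theta(t)=|\bp(t)|+\phi(t).
\]
Then $\phi$ is deterministic, $\|\phi\|_{-\gamma}<\infty$ and $|F|+\|G\|\le C\Theta$.

\begin{lemma}\label{l:cond}
For all $t\ge0$, $\E[\int_t^{t+1}\Theta^2ds\,|\,\cF_t]\le Ce^{-2\gamma t}$ a.s. Consequently, if $dv=Av\,ds+g\,d\bW$ with $|g|\le L|v|$ on $[t,t+1]$, then
\begin{equation}\label{cond}
\E\Big[\int_t^{t+1}\Theta|v|^rds\,\Big|\,\cF_t\Big]\le Ce^{-\gamma t}|v(t)|^r,\qquad r=1,2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma\in\cF_t$, $w=1_\Gamma1_{[t,t+1]}\bp$ and $z=\cZ w$. Then $z$ vanishes before $t$ and outside $\Gamma$. By Lemma \ref{l:lin},
\[
\E|z(s)|\le C\,\PP(\Gamma)^{1/2}e^{\kappa(s-t)/2}\|w\|_0 .
\]
Apply \eqref{transp} with $g=c_xz+w$. Since $|F-c_x^*\bp|\le C\phi$ and $h_1$ is bounded,
\[
\|w\|_0^2=\pair{\bp}{w}\le C\,\PP(\Gamma)^{1/2}\|w\|_0\Big(\int_t^\infty\phi(s)e^{\kappa(s-t)/2}ds+1_{\{t<T\}}\Big)\le C\,\PP(\Gamma)^{1/2}\|w\|_0\,e^{-\gamma t}.
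\]
As $\Gamma$ is arbitrary, this is the asserted bound for $|\bp|$. The bound for $\phi$ follows from $\|\phi\|_{-\gamma}<\infty$. The conditional Cauchy--Schwarz inequality and \eqref{unit} then give \eqref{cond}.
\end{proof}

\subsection{The Second-Order Adjoint Equation}

\begin{proposition}\label{p:ad2}
Formula \eqref{defP} defines $P(t)$ for every $t\ge0$, and $\|P(t)\|\le Ce^{-\gamma t}$ a.s. For $x,x'\in H$, the map $t\mapsto\langle P(t)x,x'\rangle$ is right continuous in $L^1(\Omega)$.
\end{proposition}

\begin{proof}
Sum \eqref{cond} over unit intervals and use the definition of $\Lambda$. For $N\ge t$ this gives
\begin{equation}\label{tailz}
\E\int_N^\infty\Theta|z^{t,\eta}|^2ds\le Ce^{-\gamma N+\kappa(N-t)}\E|\eta|^2 .
\end{equation}
Let $\Xi_t(\eta)$ be the random variable inside the conditional expectation in \eqref{defP}. Taking $N=t$ we find $\E|\Xi_t(\eta)|\le Ce^{-\gamma t}\E|\eta|^2$. Also $\Xi_t(1_\Gamma\eta)=1_\Gamma\Xi_t(\eta)$ for $\Gamma\in\cF_t$. Hence $|\E[\Xi_t(x)|\cF_t]|\le Ce^{-\gamma t}|x|^2$ a.s.\ for each $x\in H$. Polarization on a countable dense rational subspace of $H$ defines $P(t)$ with the stated bound. Formula \eqref{defP} holds for simple $\eta$, and for general $\eta$ by continuity.

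For $t'>t$ close to $t$ and $z=z^{t,x}$, the flow property gives
\[
\E[\Xi_t(x)|\cF_{t'}]=\int_t^{t'}\langle Gz,z\rangle ds+\langle P(t')z(t'),z(t')\rangle .
\]
As $t'\downarrow t$, the left side tends to $\langle P(t)x,x\rangle$ in $L^1$, by right continuity of $\mathbb F$. The right side differs from $\langle P(t')x,x\rangle$ by $o(1)$ in $L^1$. Polarization finishes the proof.
\end{proof}

\subsection{Verification of the Codimension Condition}

\begin{proof}[Proof of Proposition \ref{p:crit}]
(i) Choose $\gamma\in(\gamma_0,\rho)$ with $2\gamma>\Lmf$. Lemma \ref{l:lin} for \eqref{linmf} gives $\cR_\gamma=\LL_\gamma$.

(ii) We have $\cK=\mathcal B\mathcal C$, where
\[
(\mathcal Cw)(t)=\E\big[D\psi(\bX(t))\cZ w(t)\big],\qquad(\mathcal Bm)(t)=B(t)m(t),
\]
and $m$ ranges over the deterministic space $L^2_\gamma=L^2(e^{-2\gamma t}dt;\R^k)$. If $\mathcal Cg=(I-\mathcal C\mathcal B)m$, then $g=(I-\cK)(g+\mathcal Bm)$. It is therefore enough to show that $I-\mathcal C\mathcal B$ is a Fredholm operator on $L^2_\gamma$.

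Decompose the half-line into the intervals $I_j=[jT_0,(j+1)T_0)$, and identify each $L^2(I_j;\R^k)$ with $L^2(I_0;\R^k)$. Then $\mathcal C\mathcal B$ is a lower triangular matrix of blocks $K_{ij}$. By Lemma \ref{l:lin}, $K_{ij}$ maps $L^2$ into $L^\infty$ with norm at most $C_\varkappa e^{\varkappa(i-j)T_0/2}$, for every $\varkappa>\gamma_0$. In particular each block is Hilbert--Schmidt. The same construction with $\Upsilon^\infty$ gives blocks $K^\infty_{i-j}$, which depend only on $i-j$ by periodicity in law.

Fix $n$, and let $m$ be supported in $I_j$ with $\int|m|^2dt=1$. Let $z$ and $z^\infty$ be the responses to $m$ for the two sets of coefficients. On $I_j\cup\dots\cup I_{j+n}$, the process $z^\infty$ is bounded in $L^4(\Omega)$ uniformly in $j$ and $m$, because $m$ is deterministic. The difference $z-z^\infty$ solves \eqref{lin} with forcing $(c_x-c_x^\infty)z^\infty+(B-B^\infty)m$. Hence
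\[
\|K_{j+n,j}-K_n^\infty\|\le C_n\sup_{t\ge jT_0}\big(\E\|\Upsilon(t)-\Upsilon^\infty(t)\|^4\big)^{1/4}\longrightarrow0\qquad(j\to\infty).
\]
So $K^\infty_n$ is compact and $\|K_n^\infty\|\le C_\varkappa e^{\varkappa nT_0/2}$. Let $\cK^\infty$ be the operator with blocks $K^\infty_{i-j}$. Each diagonal of $\mathcal C\mathcal B-\cK^\infty$ is compact on $L^2_\gamma$, and the sum over the diagonals converges in norm. Thus $\mathcal C\mathcal B-\cK^\infty$ is compact, and it remains to treat $I-\cK^\infty$.

The map $m\mapsto\sum_j(m|_{I_j})\zeta^j$ identifies the complexification of $L^2_\gamma$ with a vector-valued Hardy space on the disc $|\zeta|<e^{-\gamma T_0}$. It turns $\cK^\infty$ into multiplication by $\hat K(\zeta)=\sum_nK_n^\infty\zeta^n$. This function is holomorphic with compact values on the larger disc $|\zeta|<e^{-\gamma_0T_0/2}$. The operator $I-\hat K(0)$ is injective by Gronwall's inequality, and therefore invertible. By the analytic Fredholm theorem \cite[Section XI.8]{GGK}, $(I-\hat K)^{-1}$ is meromorphic on the larger disc, and the coefficients of its principal parts have finite rank.

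For all but countably many $\gamma$, no pole lies on the circle $|\zeta|=e^{-\gamma T_0}$, and finitely many lie inside. An element $m$ of the Hardy space is then in the range of $I-\cK^\infty$ as soon as $(I-\hat K)^{-1}m$ has no pole inside the circle. This amounts to finitely many linear conditions. Since $I-\cK^\infty$ is also injective, it is Fredholm.
\end{proof}

\section{Proof of the Maximum Principle}

We prove Theorem \ref{t:main} in three steps.

\medskip
\noindent{\it Step 1. Variations that do not excite the unstable modes.}
Let $\Pi:\LL_\gamma\to\R^d$ be a bounded linear surjection with kernel $\cR_\gamma$. Extend $\ell\circ(I-\cK)^{-1}$ from $\cR_\gamma$ to a bounded linear functional $\hat\ell$ on $\LL_\gamma$. For $u\in\cU$ put
\[
D(u)=\E\int_0^\infty\big(f(t,Y^u,\bar\mu_t,u)-f(t)+\cG_f^u(t)\big)dt+\E\big[h(Y^u(T),\bar\mu_T)-h(T)+\cG_h^u(T)\big].
\]
Let $\mathcal D\subset\R\times\R^d$ be the convex hull of the points $(D(u)+\hat\ell(\cG^u_c),\Pi\cG_c^u)$, $u\in\cU$. The choice $u=\bar u$ shows that $0\in\mathcal D$. We claim that
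\begin{equation}\label{claim}
\text{no point $(-\alpha,0)$ with $\alpha>0$ is interior to $\mathcal D$.}
\end{equation}

Suppose otherwise. Then $\mathcal D$ contains a $d$-simplex in $\{-\alpha\}\times\R^d$ with barycenter $(-\alpha,0)$. So there are $u^1,\dots,u^n\in\cU$, a closed ball $\mathbb B\subset\R^d$ around $0$, and an affine map $x\mapsto\theta(x)$ from $\mathbb B$ to the probability vectors, such that
\begin{equation}\label{param}
\Pi g_{\theta(x)}=x,\qquad\sum_j\theta_j(x)D(u^j)+\hat\ell(g_{\theta(x)})=-\alpha .
\end{equation}
If $d=0$, the ball is a point.

Fix $\rho_1\in(\gamma,\rho)$ and let $T_\e=\rho_1^{-1}\log(1/\e)$. Then
\[
\sigma(T_\e)=\e^{1-\gamma/\rho_1}\to0,\qquad e^{-\rho T_\e}=o(\e).
\]
Let $M\ge1$ be a constant to be chosen below. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For the mixture with parameters $\e,\theta$, cut off the remainder by
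\[
\hat R_\theta(t)=1_{\{t\le T_\e\}}\,\chi\Big(\sup_{r\le t}\frac{\Delta(r)}{M\sigma(r)}\Big)R(t).
\]
For fixed $\e$, the map $\theta\mapsto\hat R_\theta\in\LL_\gamma$ is continuous. For small $\e$, Proposition \ref{p:exp} applies wherever the cutoff is nonzero. Hence, uniformly in $\theta$,
\begin{equation}\label{Rsmall}
\|\hat R_\theta\|_\gamma\le C_M\,\e\,\sigma(T_\e)^\beta\sqrt{T_\e}=o(\e).
\end{equation}
For small $\e$ the continuous map $x\mapsto-\e^{-1}\Pi\hat R_{\theta(x)}$ thus sends $\mathbb B$ into itself. By Brouwer's theorem it has a fixed point $x$. Take $\theta=\theta(x)$. Then $\Pi(\e g_\theta+\hat R_\theta)=0$, and Proposition \ref{p:ad1} gives $\hat w\in\LL_\gamma$ with
\[
(I-\cK)\hat w=\e g_\theta+\hat R_\theta,\qquad\|\hat w\|_\gamma\le C_0\e .
\]
Here $C_0$ does not depend on $M$, once $\e$ is so small that $\|\hat R_\theta\|_\gamma\le\e$.

We show that the cutoff $\chi$ is inactive for this $\theta$. The function $\Delta$ is continuous and $\Delta(0)=0$. Let $t^*$ be the largest $t\le T_\e$ such that $\Delta\le\frac M2\sigma$ on $[0,t]$. On $[0,t^*]$ we have $\hat R_\theta=R$. So $(I-\cK)\hat w=(I-\cK)w$ there, and therefore $\hat w=w$ there. By \eqref{exp1} and \eqref{Z},
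\[
\Delta(t^*)\le\big(C_1+C_M\sigma(T_\e)^\beta\big)\sigma(t^*),
\]
with $C_1\ge1$ independent of $M$. Choose $M=4C_1$. For small $\e$ we get $\Delta(t^*)<\frac M2\sigma(t^*)$, which forces $t^*=T_\e$.

Thus \eqref{exp2} holds on all of $[0,T_\e]$, with $\hat w$ in place of $w$. Integrate it for $\varphi=e^{\rho t}f$ against $e^{-\rho t}dt$, and add the case $\varphi=h$. The errors sum to $O(\e\sigma(T_\e)^\beta)$. Times after $T_\e$ contribute $O(e^{-\rho T_\e})$ to $\cJ^\pi-\cJ(\bar u)$. They contribute $O(\e e^{-(\rho-\gamma)T_\e})$ to $\ell(\hat w)$ and to $\e D(u^j)$. All of these terms are $o(\e)$. Since $\ell(\hat w)=\hat\ell(\e g_\theta+\hat R_\theta)$, we conclude from \eqref{param} and \eqref{Rsmall} that
\[
\cJ^\pi-\cJ(\bar u)=\ell(\hat w)+\e\sum_j\theta_jD(u^j)+o(\e)=-\alpha\e+o(\e).
\]
This contradicts Lemma \ref{l:mix} and proves \eqref{claim}.

\medskip
\noindent{\it Step 2. Multipliers.}
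There is a nonzero $(\lambda,\nu)\in[0,\infty)\times\R^d$ whose scalar product with each point of $\mathcal D$ is nonnegative. Indeed, if $\mathcal D$ has interior points, separate its interior from the ray in \eqref{claim}. Otherwise $\mathcal D$ lies in a hyperplane through $0$, and we take a normal vector of suitable sign. Rescale so that $\lambda\in\{0,1\}$. If $d=0$, then $\lambda=1$.

Define $\bp\in\LL_{-\gamma}$ by
\[
\pair{\bp}{g}=-\lambda\hat\ell(g)-\nu\cdot\Pi g,\qquad g\in\LL_\gamma .
\]
Then \eqref{dual} holds, so $\bp$ is a transposition solution, and it is the only one if $d=0$. Since $\Pi$ is onto, $(\lambda,\bp)\ne0$. Proposition \ref{p:ad2} provides $P$ and its bound. The choice of $(\lambda,\nu)$ means that
\begin{equation}\label{sep}
\lambda D(u)-\pair{\bp}{\cG_c^u}\ge0\qquad\text{for all }u\in\cU .
\end{equation}
Introduce the deterministic functions
\[
\Phi(t,x)=-\E\big[\HH^\sharp(t)(x)\big],\qquad\hat h(x)=\lambda h(x,\bar\mu_T)+\lambda\E\big[h^\sharp(T)(x)\big].
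\]
By Fubini's theorem, \eqref{sep} says that $\bar u$ minimizes
\[
\cI(u)=\E\Big[\int_0^\infty\big(\lambda f(t,Y^u,\bar\mu_t,u)+\Phi(t,Y^u)\big)dt+\hat h(Y^u(T))\Big].
\]
This is finite because $|\Phi(t,x)|\le C\phi(t)|x|$ and $\E|Y^u(t)|\le Ce^{\kappa t}$.

Put $\widehat\HH(t,x,u)=\HH(t,x,\bar\mu_t,u)-\Phi(t,x)$. Its first two $x$-derivatives, and the Lipschitz constant of the second, are bounded by $C\Theta(t)$. By Lemma \ref{l:flat}, these derivatives equal $F$ and $G$ along the optimal pair. Likewise, the first two derivatives of $\hat h$ at $\bX(T)$ are $h_1$ and $h_2$. The process $v=Y^u-\bX$ has bounded forcing, so \eqref{transp} applies to it. We obtain
\begin{equation}\label{identity}
0\le\cI(u)-\cI(\bar u)=\E\big[\hat h(Y^u(T))-\hat h(\bX(T))-\langle h_1,v(T)\rangle\big]-\E\int_0^\infty\mathcal T(s)\,ds,
\end{equation}
where $\mathcal T(s)=\widehat\HH(s,Y^u,u)-\widehat\HH(s,\bX,\bar u)-\langle F,v\rangle$.

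\medskip
\noindent{\it Step 3. Spike variation.}
Fix $u\in U$. Let $t\ne T$ be a Lebesgue point of $s\mapsto\delta\HH(s)\in L^1(\Omega)$ and of $s\mapsto\delta b(s)\in L^2(\Omega;\cL_2^0)$. Almost every $t$ is such a point. Let $\Gamma\in\cF_t$. We apply \eqref{identity} to the control that equals $u$ on $[t,t+\e)\times\Gamma$ and $\bar u$ elsewhere. Put $\eta=v(t+\e)$ and $z=z^{t+\e,\eta}$.

The process $v$ vanishes before $t$. On $[t,t+\e]$ it is $O(\sqrt\e)$ in every $L^r(\Omega)$, $r<\infty$, and $\mathcal T=1_\Gamma\delta\HH+O(\Theta|v|)$ there. Moreover
\[
\E\int_t^{t+\e}\Theta|v|\,ds\le C\e\Big(\E\int_t^{t+\e}\Theta^2ds\Big)^{1/2}=o(\e).
\]
Hence $\E\int_t^{t+\e}\mathcal T\,ds=\e\,\E[1_\Gamma\delta\HH(t)]+o(\e)$.

Fix $N>\max\{t+1,T\}$. On $[t+\e,N]$, both $v$ and $z$ are $O(\sqrt\e)$ in every $L^r(\Omega)$, by \eqref{unit}. Their difference solves \eqref{lin} with forcing $O(|v|^2)$, so it is $O(\e)$ in $L^4(\Omega)$. Taylor's formula gives
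\[
\E\int_{t+\e}^N\big|\mathcal T-\tfrac12\langle Gz,z\rangle\big|ds\le C\,\E\int_{t+\e}^N\Theta\big(|v|^3+|v-z|(|v|+|z|)\big)ds\le C_N\e^{3/2}.
\]
In the same way, the first expectation in \eqref{identity} equals $\frac12\E\langle h_2z(T),z(T)\rangle+O(\e^{3/2})$ if $t<T$. It vanishes if $t>T$.

After time $N$ we have $|\mathcal T|\le C\Theta\,(|v|^2\wedge|v|)$. Both cases of \eqref{cond}, followed by Proposition \ref{p:tube}(i), give
\[
\E\int_N^\infty|\mathcal T|\,ds\le C\sum_{j\ge0}e^{-\gamma(N+j)}\E\big[|v(N+j)|^2\wedge|v(N+j)|\big]\le C\e\,e^{-(\gamma-\kappa)N},
\]
with $C$ independent of $N$ and $\e$. By \eqref{tailz}, the same bound holds for $\E\int_N^\infty|\langle Gz,z\rangle|ds$. Insert these estimates in \eqref{identity}, divide by $\e$, and let first $\e\to0$ and then $N\to\infty$. In view of \eqref{defP},
\begin{equation}\label{almost}
\E[1_\Gamma\delta\HH(t)]+\limsup_{\e\downarrow0}\frac1{2\e}\E\langle P(t+\e)\eta,\eta\rangle\le0 .
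\end{equation}

It remains to identify the limit. Let $b_0=1_\Gamma\delta b(t)$ and $\eta_0=\int_t^{t+\e}b_0\,dW$. The It\^o isometry, the choice of $t$ and the strong continuity of $S$ give $\E|\eta-\eta_0|^2=o(\e)$. As $P$ is bounded, we may replace $\eta$ by $\eta_0$ in \eqref{almost}.

Let $J_n$ be finite-rank orthogonal projections increasing to the identity of $H$. Replacing $\eta_0$ by $J_n\eta_0$ changes $\e^{-1}\E\langle P(t+\e)\eta_0,\eta_0\rangle$ by at most $C(\E|b_0-J_nb_0|^2)^{1/2}$, uniformly in $\e$. For fixed $n$, Proposition \ref{p:ad2} shows that $J_nP(t+\e)J_n\to J_nP(t)J_n$ boundedly in probability, while $\e^{-1}|\eta_0|^2$ is bounded in $L^2(\Omega)$. Since $P(t)$ and $b_0$ are $\cF_t$-measurable, letting $\e\to0$ and then $n\to\infty$ gives
\[
\e^{-1}\E\langle P(t+\e)\eta,\eta\rangle\longrightarrow\E\big[1_\Gamma\langle P(t)\delta b(t),\delta b(t)\rangle_{\cL_2^0}\big].
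\]
As $\Gamma\in\cF_t$ was arbitrary, \eqref{almost} yields \eqref{MP}. The proof of Theorem \ref{t:main} is complete. \qed

\section{Examples}

\begin{example}[Stochastic heat equation]
Let $\mathcal O$ be a bounded smooth domain, $H=L^2(\mathcal O)$, and let $A$ be the Dirichlet Laplacian, as in \cite[Section 6]{CS}. Let $\nu_1>0$ be the first eigenvalue of $-A$. Assume {\bf (A)}, and let $L_a,L_b,M_a,M_b$ be bounds for $a_x,b_x,a_\mu,b_\mu$. It\^o's formula for the squared norm gives, along every pair,
\[
\Lambda\le-2\nu_1+2L_a+L_b^2,\qquad\Lmf\le-2\nu_1+2(L_a+M_a)+(L_b+M_b)^2 .
\]
Suppose that $2L_a+L_b^2\le2\nu_1$. Then {\bf (B)} holds for every $\rho>0$. If $\rho>-\nu_1+L_a+M_a+\frac12(L_b+M_b)^2$, every optimal pair satisfies \eqref{MP} with $\lambda=1$. If the interaction is through finitely many moments, Theorem \ref{t:main} applies to every optimal pair with asymptotically periodic linearization, however small $\rho$ is and however large $M_a$ and $M_b$ are.
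\end{example}

\begin{example}[The principle can fail for $\rho=\Lambda$]\label{ex:sharp}
Let $H=\tilde H=\R$, $U=[-1,1]$, $h=0$ and
\[
dX=X\,dt+u\,dW,\qquad X(0)=0 .
\]
Put $g(x)=x^2/(1+x^2)$ and $V(x)=\frac12x^2\log(1+x^{-2})$, with $V(0)=0$. Then $V$ and $V'$ are bounded, $V'$ is locally absolutely continuous, and for $x\ne0$
\[
xV'-2V=-g,\qquad V''\ge\log(1+x^{-2})-3 .
\]
Define
\[
r(u)=\inf_{x\ne0}\big\{g(x)+\tfrac12u^2V''(x)\big\},\qquad f(t,x,u)=e^{-2t}\big(2g(x)-r(u)\big).
\]
The function $r$ is bounded, even and Borel, and $r(0)=0$. Since $V''\to\infty$ at $0$ and $g$ is bounded away from zero outside every neighborhood of $0$, we have $r(u)/u^2\to\infty$ as $u\to0$. Assumption {\bf (A)} holds with $\rho=2$.

For any control, the occupation time formula shows that $u=0$ a.e.\ on $\{X=0\}$. The It\^o--Tanaka formula and the definition of $r$ then give
\[
\E\big[e^{-2t}V(X(t))\big]\ge\E\int_0^te^{-2s}\big(r(u)-2g(X)\big)ds .
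\]
Letting $t\to\infty$ yields $\cJ(u)\ge0$. So $\bar u=0$ is optimal, and $\bX=0$.

Here $\omega_0=1$ and $\Lambda=2=\rho$. For every $\gamma\in(1,2)$ we have $\cR_\gamma=\LL_\gamma$, so $\lambda=0$ forces $\bp=0$. For $\lambda=1$, adding \eqref{MP} for $u$ and $-u$ gives $P(t)\le-2e^{-2t}r(u)/u^2$. Taking $u=1/n$ shows that no real-valued processes $p,q,P$ satisfy \eqref{MP}.
\end{example}

\begin{example}[An unstable mean field]\label{ex:mf}
Let $A=-I$, $b=0$, $h=0$, $\xi=0$ and $\rho\in(0,1)$. Let $U$ be a subset of the closed unit ball of $H$ containing $0$. With $m=\int y\,\mu(dy)$, take
\[
a=\Psi(m)+u,\qquad f=e^{-\rho t}g(m)+l(t,u).
\]
Here $\Psi$ and $g\ge0$ are smooth and bounded with bounded derivatives. We require $\Psi(m)=2m$ for $|m|\le1$, $g=0$ near $0$, and $g\ge g_0$ for $\frac12\le|m|\le1$, where $g_0$ is a large constant.

The control $\bar u=0$ has state $\bX=0$ and cost $0$. Along this pair $\gamma_0=0$ and $\Lmf=2$. For $\gamma\in(0,\rho)$, a forcing $(g^1,g^2)\in\LL_\gamma$ belongs to $\cR_\gamma$ exactly when $\int_0^\infty e^{-t}\E g^1dt=0$. Thus {\bf (B)} holds and $d=\dim H$. We also have $F=2\E p$, so every transposition solution satisfies $\E p(t)=p_0e^{-t}$ for some $p_0\in H$.

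Given any control, let $t_1\le\infty$ be the first time at which $m(t)=\E X(t)$ has norm $1$. Put $n(t)=\int_0^te^{-s}\E u(s)ds$. Up to time $t_1$ we have $m(t)=e^tn(t)$ and $|m'|\le2$. Therefore
\[
|n(t_1)|=e^{-t_1},\qquad|n(\infty)|\le2e^{-t_1},\qquad\int_0^\infty e^{-\rho t}g(m(t))dt\ge\tfrac14g_0e^{-\rho t_1}.
\]
In each of the following three cases, $J_l:=\E\int_0^\infty l(t,u)dt$ is at least $-Ce^{-\rho t_1}$. Hence $\bar u=0$ is optimal when $g_0$ is large.

\smallskip
(a) {\it The adjoint process need not be a limit of finite-horizon ones.} Let $H=\R$, $U=\{-1,0,1\}$ and $l=e^{-t}u$, so that $J_l=n(\infty)$. Theorem \ref{t:main} applies, and \eqref{MP} forces $p(t)=\lambda e^{-t}$. If $\lambda=0$, then $F=0$ and $\bp=0$ by \eqref{transp}. So $\lambda=1$ and $p(t)=e^{-t}$. By contrast, the solution of \eqref{ad1} on any finite interval with zero terminal value vanishes identically.

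\smallskip
(b) {\it The multiplier $\lambda=0$ is needed.} Let $H=\R$, $U=\{0,1\}$ and $l=-e^{-\rho t}u$. If $t_1=\infty$, then $u=0$ a.e. Otherwise
\[
-J_l\le e^{(1-\rho)t_1}n(t_1)+\rho^{-1}e^{-\rho t_1}=(1+\rho^{-1})e^{-\rho t_1}.
\]
The expectation of \eqref{MP} reads $p_0e^{-t}+\lambda e^{-\rho t}\le0$ for a.e.\ $t$, which forces $\lambda=0$. This happens for every $\rho<1=\Lmf/2$. So the factor $\frac12$ in the normality criterion of Proposition \ref{p:crit}(i) cannot be lowered.

\smallskip
(c) {\it Assumption {\bf (C)} cannot be dropped.} Let $H=\ell^2$ with basis $(e_k)_{k\ge1}$, $\rho=\frac12$, $U=\{0\}\cup\{\pm4^{-k}e_k:k\ge1\}$ and $l=e^{-t}\sum_ku_k$. Since $|n_k(\infty)|\le4^{-k}$,
\[
|J_l|\le\sum_k|n_k(\infty)|\le|n(\infty)|^{1/2}\sum_k2^{-k}\le\sqrt2\,e^{-t_1/2}.
\]
Inequality \eqref{MP} forces $p_k(t)=\lambda e^{-t}$ for all $k$. As $p(t)\in\ell^2$, we get $\lambda=0$ and $p=0$. Then $F=0$, and $q=0$ by \eqref{transp}. So no nontrivial multiplier exists, although {\bf (A)} and {\bf (B)} hold.
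\end{example}

\end{document}
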